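# How many visits does it take to prevent catastrophic forgetting in linear regression?

Claude

*Autonomous unpublished manuscript*

## Abstract

An overparameterized linear model is fitted to $T$ jointly realizable tasks, one at a time. Each task is visited $n$ times, for $k=nT$ iterations in all. We ask how small the worst-case forgetting can be if the ordering is fixed before the tasks are known. Back-and-forth orderings give $O(T^2/k)$, a bound that requires order $T$ visits per task. We show that nesting back-and-forth sweeps inside one another gives $O(T\log T/k)$ in every dimension, so logarithmically many visits suffice. Every ordering suffers $\Omega(T/k)$. The logarithm cannot be replaced by a constant: with $o(\sqrt{\log\log T})$ visits, every ordering forgets some task collection almost completely. For the average iterate, we show that the optimal rate is $T^2/k^2+1/k$, up to a factor $T^{o(1)}$.

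## 1 Introduction

A model trained on one task after another tends to lose what it learned earlier. The simplest remedy is to come back to old tasks. Each return costs a training run, so one would like to know how many returns are needed and when to schedule them.

Evron et al. (2022) studied this problem in linear regression. They measured an ordering by its *worst-case forgetting* over all task collections. If each task is seen once, this quantity tends to its maximal value $1$ as $T$ grows. If the tasks are swept back and forth, it is $\Theta(T^2/k)$ for large $k$. To our knowledge, this is still the best dimension-independent guarantee for an ordering fixed in advance. It says nothing until every task has been visited about $T$ times.

Random orderings avoid the factor $T^2$, but under a different criterion. For each collection most draws are good, and which draws are good may depend on the collection.

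We therefore ask: **how many visits per task does a single ordering need in order to protect every task collection?** We show that $O(\log T)$ visits suffice, with no change to the learning algorithm.

**Our Contributions.** Among orderings that visit all tasks equally often, we:

- Construct an explicit ordering with worst-case forgetting at most $60\,T\log_2T/k$ (Theorem 5). A variant bounds the loss of *every* task at *every* iteration by $T^{1+o(1)}/k$ (Theorem 4).
- Show that every ordering suffers $\Omega(T/k)$ (Proposition 6), and that no bounded number of visits prevents almost complete forgetting (Theorem 7).
- Determine the optimal rate for the average iterate up to $T^{o(1)}$. The lower bound covers all orderings and all averaging weights (Theorems 8 and 9).

| Ordering | Last iterate | Averaged iterates |
|---|---|---|
| Cyclic (Swartworth et al., 2023; Evron et al., 2022) | $O(T^3/k)$ | $O(T^2/k)$ |
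| Back-and-forth (Evron et al., 2022) | $O(T^2/k)$ | $O(T^2/k)$ |
| Nested (this paper) | $O(T\log T/k)$ | $T^{o(1)}(T^2/k^2+1/k)$ |
| Lower bound for every ordering (this paper) | $\Omega(T/k)$ | $T^{-o(1)}(T^2/k^2+1/k)$ |

## 2 Problem setting

**Motivating example.** A model is sent among $T$ hospitals, none of which may export its data. The timetable must be agreed before any data are inspected, and all hospitals receive the same number of visits. We want a timetable whose final model fits the hospitals well, whatever their data turn out to be.

**Tasks.** We adopt the model of Evron et al. (2022), with $T\ge2$. A collection $S=\{(X_m,y_m)\}_{m=1}^T$ belongs to $\mathcal S_T$ if:

- every $X_m$ has $d$ columns, rank less than $d$, and spectral norm at most $1$;
- the equations $X_mw=y_m$ have a common solution, and the minimum norm one satisfies $\|w^\star\|\le1$.

The dimension $d$ is unrestricted.

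**Fitting procedure.** Given an ordering $\tau:[k]\to[T]$, set $w_0=0$ and let $w_t$ be the solution of task $\tau(t)$ closest to $w_{t-1}$. This is the limit of gradient descent on that task.

**Forgetting.** An ordering is *balanced* if it visits each task exactly $n=k/T$ times. Some such requirement is needed, since an ordering that presents only one task forgets nothing. For balanced orderings, the forgetting of Evron et al. is $F_S(w_k)$, where
$$F_S(w)=\frac1T\sum_{m=1}^T\|X_mw-y_m\|^2 .$$

**Definition 1 (Optimal worst-case forgetting).**
$$\Phi(T,n)=\min_{\tau\text{ balanced}}\ \sup_{S\in\mathcal S_T}F_S(w_{nT}).$$

**Notation.** Logarithms are to base $2$. We write orderings as words over $[T]$, read from left to right.

## 3 Forgetting dynamics

Let $P_m$ be the orthogonal projection onto the null space of $X_m$, and let $Q_m=I-P_m$. The errors $x_t=w_t-w^\star$ satisfy
$$x_t=P_{\tau(t)}x_{t-1},\qquad\|x_0\|\le1 .$$
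Moreover, $\|X_mw-y_m\|\le\|Q_m(w-w^\star)\|$ (Evron et al., 2022, Section 3). Hence $F_S(w)\le R(w-w^\star)$, where
$$R(x)=\frac1T\sum_{m=1}^T\|Q_mx\|^2 .$$
The function $\sqrt R$ is a seminorm bounded by $\|\cdot\|$. In particular, $\Phi\le1$.

Conversely, take any nonzero orthogonal projections $P_m$ and any $\|x_0\|\le1$, and let $x_t=P_{\tau(t)}x_{t-1}$. The collection $X_m=Q_m$, $y_m=-Q_mx_0$ has iterates $w_t=x_t-x_0$ and satisfies $F_S(w)=R(w+x_0)$. So in lower bounds it suffices to specify the projections and $x_0$.

**Dissipation.** The *dissipation* of a time interval $J=(p,q]$ is
$$E(J)=\|x_p\|^2-\|x_q\|^2 .$$
It is nonnegative and additive, and its total is at most $1$. The difficulty is that $N$ small steps in similar directions can move the iterate by a squared distance of about $N$ times their dissipation. We now describe long words that behave like a single step in this respect.

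**Definition 2 (Nested words).** A nested word of height $0$ is a single task. A nested word of height $h$ is a *sweep*
$$A_1A_2\cdots A_c\,A_c\cdots A_2A_1$$
of $c\ge1$ nested words of height $h-1$, called its parts.

**Lemma 3 (A nested word counts as one step).**

(a) *If the tasks presented during $J=(p,q]$ form a concatenation of $N$ nested words, then $\|x_q-x_p\|^2\le N\,E(J)$.*

(b) *If a nested word is presented $N+1$ times in a row, its last copy dissipates at most $1/(N+1)$. For $N\ge1$ it dissipates at most half of this.*

**Proof.** The operator $M$ of a nested word satisfies $0\preceq M\preceq I$. This holds for projections. If it holds for the parts $M_1,\dots,M_c$, then $M=B^\top B$ for the contraction $B=M_c\cdots M_1$, so it holds for $M$.

Since $(1-u)^2\le1-u^2$ on $[0,1]$, we get $\|x-Mx\|^2\le\|x\|^2-\|Mx\|^2$. Cauchy–Schwarz over the $N$ words gives (a).

In (b), the dissipation is $\langle x,M^{2N}(I-M^2)x\rangle$ for some $\|x\|\le1$. This is at most $\max_{u\in[0,1]}u^N(1-u)$. For $N\ge1$ the maximum equals $\frac1{N+1}(1+\frac1N)^{-N}\le\frac1{2(N+1)}$. ∎

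## 4 Nested task orderings

Split $[T]$ into blocks, split each block again, and continue so that singletons are reached after $r$ levels. The word of a singleton at the last level is its task. The word of any other block is the sweep of the words of its sub-blocks. The word of $[T]$ then visits every task exactly $2^r$ times. For example, the blocks $\{1,2\}$ and $\{3,4\}$ give
$$1221\;3443\;3443\;1221 .$$

### 4.1 Warm up: Every task at every iteration

Let
$$r=\lceil\sqrt{\log T}\,\rceil,\qquad b=2^r,\qquad\text{so that}\quad T\le b^r\le Tb^2/2. \tag{1}$$
Place the tasks at positions $0,\dots,T-1$. For $0\le i\le r$, a block of height $i$ consists of the positions $j$ sharing a value of $\lfloor j/b^i\rfloor$. We call the resulting word a *round*. It has length $bT$, and each of its sweeps has at most $b$ parts.

Suppose the word of a block of height at least $1$ occupies $J=(p,q]$. Any prefix of it is a concatenation of at most $2br$ nested words, since at most $2b$ are needed from each level. By Lemma 3(a),
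$$\|x_t-x_p\|^2\le2br\,E(J)\qquad\text{for all }t\in J. \tag{2}$$

**Theorem 4 (Uniform protection).** *Repeat one round forever. Then for every $S\in\mathcal S_T$, every task $m$ and every $k\ge1$,*
$$\|X_mw_k-y_m\|^2\le 8rb^2\,\frac Tk=2^{O(\sqrt{\log T})}\,\frac Tk .$$

**Proof.** Let $k$ lie in round number $N+1$, which occupies $J$. Lemma 3(b) gives $E(J)\le1/(N+1)\le bT/k$. Choose $t\in J$ with $\tau(t)=m$. Since $Q_mx_t=0$, two applications of (2) give
$$\|Q_mx_k\|^2\le\|x_k-x_t\|^2\le8br\,E(J).\qquad∎$$

### 4.2 Main Result: Logarithmically many visits suffice

Forgetting is an average over tasks, and this allows a much shallower hierarchy. If a level has $B$ blocks of similar size, they share the dissipation, and a typical task sees only a $1/B$ fraction of it. Each block can therefore afford about $B$ parts. The number of blocks roughly squares at each level, so about $\log\log T$ levels suffice. Each level doubles the number of visits.

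**Theorem 5 (Worst-case forgetting of the nested ordering).** *For all $T\ge2$ and $n\ge1$, an explicit balanced ordering of length $k=nT$ satisfies*
$$\sup_{S\in\mathcal S_T}F_S(w_k)\le\frac{60\log T}{n}=\frac{60\,T\log T}{k}.$$

**Proof.** *The ordering.* Give the tasks distinct binary labels of length $\ell=\lceil\log T\rceil$. Let $a_0=0$ and $a_i=2^i+i$ for $i\ge1$. Let $L$ be the least index with $a_L\ge\ell$. Then $2^L\le2\log T$: this is clear for $L=1$, and otherwise $2^{L-1}<a_{L-1}<\log T$.

A block of level $i$ consists of the tasks sharing their first $\min(a_i,\ell)$ digits. For $i<L$, it has at most $2^{a_{i+1}-a_i}$ sub-blocks. It contains at most a fraction $\min(1,2^{1-a_i})$ of all tasks.

Let $W$ be the word of this hierarchy and let $N=\lfloor n/2^L\rfloor$. Present $n-2^LN$ arbitrary passes over the tasks, followed by $N$ copies of $W$. If $N=0$, the claimed bound exceeds $1$, so assume $N\ge1$.

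*The bound.* For the analysis, append one more copy of $W$ after time $k$. By Lemma 3(b), its dissipation satisfies
$$E\le\frac1{2(N+1)}\le\frac{2^L}{2n}\le\frac{\log T}{n}.$$

Fix a task $m$. For $i<L$, let $J_i(m)$ be the first occurrence, within the appended copy, of the word of the level-$i$ block containing $m$. Let $s_i(m)$ be its left endpoint, so that $s_0(m)=k$. Let $s_L(m)$ be the first visit to $m$ after time $k$. Since $Q_mx_{s_L(m)}=0$,
$$\|Q_mx_k\|\le\sum_{i=0}^{L-1}\|x_{s_{i+1}(m)}-x_{s_i(m)}\| . \tag{3}$$

The interval $(s_i(m),s_{i+1}(m)]$ lies in $J_i(m)$ and consists of at most $2^{a_{i+1}-a_i}$ nested words. Different blocks of level $i$ have disjoint intervals $J_i$. Lemma 3(a) therefore gives
$$\frac1T\sum_m\|x_{s_{i+1}(m)}-x_{s_i(m)}\|^2\le2^{a_{i+1}-a_i}\min(1,2^{1-a_i})\,E=\begin{cases}8E,&i=0,\\2^{2-i}E,&i\ge1.\end{cases}$$
Applying Minkowski's inequality to (3),
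$$R(x_k)\le\Big(\sqrt8+\sum_{i\ge1}2^{1-i/2}\Big)^2E=(2+4\sqrt2)^2E\le60E.\qquad∎$$

For a million tasks, $W$ has four levels and visits each task $16$ times. If $W$ is simply repeated, the bound holds at the end of every copy, so the horizon need not be known.

## 5 Arbitrary task orderings

### 5.1 One factor of $T$ is unavoidable

**Proposition 6 (Lower bound for every ordering).** *For all $T\ge2$ and $n\ge1$,*
$$\Phi(T,n)\ge\frac1{4en}=\frac{T}{4ek}.$$

**Proof.** Take unit vectors $v,v'\in\mathbb R^2$ at an angle $\theta$ with $\sin^2\theta=1/(2n)$. Task $a=\tau(k)$ projects onto $v$, all other tasks project onto $v'$, and $x_0=v'$. The iterate switches lines at most $2n-1$ times, so
$$\|x_k\|^2\ge\Big(1-\frac1{2n}\Big)^{2n-1}\ge\frac1e .$$
Each of the other $T-1\ge T/2$ tasks has loss $\|x_k\|^2\sin^2\theta$. ∎

The same two lines show that i.i.d. sampling improves on Theorem 4 by at most a factor $T^{o(1)}$. Fix $a$ and draw $k=nT$ tasks uniformly. With probability at least $1/2$ the last one is not $a$. Given this, the expected number of switches is at most $2n$. By Jensen's inequality, the expected loss on $a$ is at least $\frac12\sin^2\theta\cos^{4n}\theta\ge T/(16k)$.

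### 5.2 Can a constant number of visits suffice?

Proposition 6 leaves open whether a cleverer ordering could protect any number of tasks with, say, a hundred visits each. None can.

**Theorem 7 (Few visits are catastrophic under every ordering).** *Let $\varepsilon\in(0,1)$ and $n\ge1$. If $T\ge\lceil100n/\varepsilon\rceil^{2^{n(n+3)}}$, then*
$$\Phi(T,n)\ge1-2\varepsilon .$$
*In particular, $\Phi(T,n)\to1$ as $T\to\infty$ whenever $n\le\frac12\sqrt{\log\log T}$.*

For $n=1$, this is the qualitative content of Evron et al. (2022, Theorem 7).

**Proof sketch.** A Ramsey argument finds many tasks that are always traversed in one fixed order or in its reverse. We assign them slowly turning planes, so that every traversal exchanges two orthogonal directions and loses almost no norm. Either the iterates just before a traversal or those just after it are then orthogonal to $x_k$. A tensor product of many such constructions makes almost all earlier iterates orthogonal to $x_k$. The full proof is in Appendix A.

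## 6 The average iterate

Evron et al. (2022, Remark 15) observed that averaging improves their guarantees. Under a suitable ordering it removes the last factor of $T$, up to $T^{o(1)}$, once $k\ge T^2$. Let $\bar w_k=\frac1k\sum_{t=1}^kw_t$, and let $r,b$ be as in (1).

**Theorem 8 (Upper bound for the average iterate).** *For all $T\ge2$ and $k=nT$, some balanced ordering satisfies*
$$\sup_{S\in\mathcal S_T}F_S(\bar w_k)\le24r^3b^6\Big(\frac{T^2}{k^2}+\frac1k\Big)=2^{O(\sqrt{\log T})}\Big(\frac{T^2}{k^2}+\frac1k\Big).$$

**Theorem 9 (Lower bound for every averaging scheme).** *There is an absolute constant $C$ with the following property. For $T\ge4$, every balanced ordering, and all weights $\omega_t\ge0$ summing to $1$,*
$$\sup_{S\in\mathcal S_T}F_S\Big(\sum_{t=1}^k\omega_tw_t\Big)\ge2^{-C\sqrt{\log T\log\log T}}\Big(\frac{T^2}{k^2}+\frac1k\Big).$$

**Proof sketch.** For the upper bound, we change the placement of the tasks from round to round. By (2), the iterates seen by the tasks in one round vary little within blocks. Different rounds use nearly unrelated blocks, so these variations largely cancel.

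For the lower bound, one task injects an error of size about $1/\sqrt n$ at each visit. The other tasks steer this error along a decision tree, until it reaches a coordinate that half of all tasks penalize but the current tasks leave alone. At most $n+1$ such coordinates are used, so averaging reduces the squared error by only about another factor of $n$. Both proofs are in Appendix B.

## 7 Related Work

**Cyclic orderings.** The closest work is Evron et al. (2022), who list optimal orderings among their future directions. Their Theorem 11 treats symmetric cyclic operators, and Lemma 3(b) is essentially their spectral argument. Their appendix also recalls the one-operator inequality behind Lemma 3(a), from Netyanun and Solmon (2006). Our contribution is to make that inequality available at every scale of the ordering. For plain cyclic orderings, Reich and Zalas (2023) obtained a $1/k$ rate for squared residuals in Hilbert space. Swartworth et al. (2023) proved the uniform bound $O(T^3/k)$.

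**Random and greedy orderings.** Dimension-independent last-iterate bounds for i.i.d. orderings have improved steadily (e.g., Attia et al., 2025; Dereziński and Dong, 2026). The expected forgetting on any fixed collection is now known to be $O(1/k)$; see Schliserman and Koren (2026) and the references there. Combined with our results, this shows that using one ordering for all collections costs a factor of $T$, up to a logarithm. Tsipory et al. (2025) prove an $O(k^{-1/3})$ bound for greedy orderings with repetition. Those orderings inspect the tasks before each step, so they fall outside Definition 1.

**Symmetric sweeps.** A single back-and-forth sweep is classical in projection methods (Björck and Elfving, 1979; Bauschke et al., 2003). Sun and Ye (2021) exhibit a quadratic gap between cyclic and random coordinate descent, and note that a double sweep does not close it. Their rates depend on condition numbers. Recursive symmetric compositions also appear in product formulas (Suzuki, 1990), where they serve to cancel Taylor terms.

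**Tools.** The slowly turning subspaces in Appendix A adapt the construction of Evron et al. (2022, Theorem 7). The Ramsey step rests on Erdős and Szekeres (1935), and is close in spirit to results on ordered matchings (Dudek et al., 2025). Appendix B uses the matrix Chernoff bound (Tropp, 2012) and the isolation idea of Valiant and Vazirani (1986).

## 8 Conclusion

The best balanced ordering has worst-case forgetting $T/k$, up to a factor $O(\log T)$. Thus polynomially many visits per task are not needed: revisiting small groups of tasks before moving on reduces the requirement to a logarithm.

We have not determined the exact number of visits needed. It lies between order $\sqrt{\log\log T}$ and order $\log T$. Our $T^{o(1)}$ factors are large for moderate $T$, and we do not know whether they can be made polylogarithmic. Finally, Theorems 7 and 9 use high-dimensional tasks, so better orderings may exist in fixed dimension.

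## Appendix A. Supplementary material: Arbitrary task orderings (Section 5)

**Recall Theorem 7.** *If $T\ge\lceil100n/\varepsilon\rceil^{2^{n(n+3)}}$, then $\Phi(T,n)\ge1-2\varepsilon$.*

Fix a balanced ordering. Let $K_0=\lceil100n/\varepsilon\rceil$ and $K_{i+1}=K_i^{2^{n+3}}$. The hypothesis says that $T\ge K_n$.

**Lemma 10 (Separating some iterates from the last one).** *Let $U\subseteq[k]$ with $|U|\ge\varepsilon T$. There are orthogonal projections in $\mathbb R^3$, a unit vector $x_0$, and a nonempty $U'\subseteq U$ such that*
$$x_t\perp x_k\ \text{ for all }t\in U',\qquad\|x_k\|^2\ge1-\varepsilon|U'|/k .$$

**Proof.** *Choosing a scale.* Each task has $n-1$ gaps between consecutive visits. So for some $i\in\{0,\dots,n-1\}$, none of its gaps has length in $(k/K_{i+1},\,k/K_i]$. Fix an $i$ that works for the tasks at a set $U_1\subseteq U$ of at least $|U|/n\ge\varepsilon k/n^2$ times. Write
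$$K=K_i,\qquad H=k/K,\qquad h=nk/K_{i+1},\qquad\text{so that }1\le h\le k/K^{15}.$$
The visits to each such task form *bursts* of diameter less than $h$, separated by more than $H$.

Cut $(0,k]$ into $4K$ cells of length $H/4$. Some cell $C$ contains at least $\varepsilon k/(4Kn^2)\ge4k/K^3$ times of $U_1$. Split these times into three consecutive groups $U^-,U^0,U^+$, each of size at least $k/K^3$.

*Choosing tasks.* At least $k/K^4$ distinct tasks occur at the times in $U^0$. Classify them by the set of cells in which their bursts begin. There are at most $(4K)^n\le K^{2n}$ classes, and we keep the largest.

From this class, greedily choose tasks so that no two chosen tasks have visits within distance $h$ of each other. Each choice uses up at most $n(2h+1)\le K^2k/K_{i+1}$ tasks. The number of chosen tasks is therefore at least
$$K_{i+1}/K^{2n+6}\ge(K^8)^{2^{n-1}}.$$

The $j$th bursts of the chosen tasks all begin in one cell $C_j$. They lie in the union $C_j^+$ of that cell and the next. The cell $C_{j+1}$ comes at least four cells after $C_j$, so the sets $C_j^+$ are disjoint. Bursts of different chosen tasks do not interleave. Hence, after deleting all other tasks and merging immediate repetitions, the ordering is a concatenation of at most $n$ permutations. We call these *passes*.

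Every chosen task occurs in $U^0\subseteq C$, so $C$ lies in exactly one $C_j^+$. That pass stays within distance $h$ of $U^0$, and the other passes avoid $C$.

The Erdős–Szekeres theorem says that a sequence of $N$ distinct numbers has a monotone subsequence of length at least $\sqrt N$. Applying it at most $n-1$ times leaves at least $K^8$ tasks on which every pass is the first pass or its reverse. Put $q=K^4$. Keep $3q+1$ of these tasks, numbered $0,\dots,3q$ in the order of the first pass.

*Choosing projections.* Move an orthonormal pair of vectors in $\mathbb R^3$ along
$$(e_1,e_2)\to(e_3,e_2)\to(e_3,e_1)\to(e_2,e_1).$$
Each arrow turns one vector through a right angle in $q$ equal steps and keeps the other fixed. This gives $3q+1$ pairs. Task $j$ projects onto the plane spanned by pair $j$. All remaining tasks act as the identity, and $x_0=e_1$.

Projecting onto a neighboring plane fixes one vector of the pair. It sends the other to $\cos(\pi/2q)$ times its new position. So a pass in either direction exchanges the lines $\mathbb Re_1$ and $\mathbb Re_2$, and it retains at least a fraction
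$$\cos^{4q}(\pi/2q)\ge1-5/q$$
of the squared norm. Consequently $x_k$ lies on one of the two lines, and
$$\|x_k\|^2\ge1-\frac{5n}{K^4}\ge1-\frac{\varepsilon}{2K^3}.$$

All but at most $h$ times of $U^-$ precede the pass that meets $C$. All but at most $h$ times of $U^+$ follow it. The iterates at these two sets of times lie on different lines, so one of the sets has $x_t\perp x_k$ throughout. Take it as $U'$. Then $|U'|\ge k/K^3-h\ge k/(2K^3)$, as required. ∎

**Proof of Theorem 7.** Start with $U=[k]$. Apply Lemma 10, remove $U'$ from $U$, and repeat until $|U|<\varepsilon T$.

For each task, take the tensor product of the projections obtained, and do the same for the initial vectors. The resulting trajectory is the tensor product of the individual trajectories. The removed sets are disjoint, so $\|x_k\|^2\ge1-\varepsilon$. Also, $x_t\perp x_k$ at every removed time $t$.

Now shrink the range of each $P_m$ to $\operatorname{span}\{x_t:\tau(t)=m\}$. This does not change the trajectory: if $\tau(t)=m$, then $x_t$ lies in the new range and $x_{t-1}-x_t$ is orthogonal to it.

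More than $(1-\varepsilon)T$ tasks have had all their visits removed, and each of them satisfies $Q_mx_k=x_k$. Hence $R(x_k)\ge(1-\varepsilon)^2\ge1-2\varepsilon$.

The last assertion of the theorem follows from $\log\log K_n=n(n+3)+\log\log K_0$. ∎

## Appendix B. Supplementary material: The average iterate (Section 6)

### B.1 Proving the upper bound

Let $\sigma$ be a placement of the tasks in the round of Section 4.1. Let $\Pi$ be the orthogonal projection of $\mathbb R^T$ onto the zero-sum vectors. Let $\Pi_i^\sigma$ project onto the zero-sum vectors that are constant on each block of height $i$. Then
$$\Pi=\Pi_0^\sigma\succeq\Pi_1^\sigma\succeq\dots\succeq\Pi_r^\sigma=0 .$$
These projections also act coordinatewise on functions $z:[T]\to\mathbb R^d$, with the norm $\|z\|^2=\sum_m\|z(m)\|^2$.

**Lemma 11 (Well-spread placements).** *There are placements $\sigma_1,\dots,\sigma_{b^r}$ with $\sum_j\Pi_i^{\sigma_j}\preceq6b^{r-i}I$ for all $0\le i<r$.*

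**Proof.** We use the following consequence of Tropp (2012, Theorem 1.1). If $Z_j$ are independent $T\times T$ matrices with $0\preceq Z_j\preceq I$ and $\sum_j\mathbb EZ_j\preceq\mu I$, then
$$\Pr\Big[\lambda_{\max}\Big(\sum_jZ_j\Big)\ge6\mu\Big]\le T2^{-6\mu}.$$

Draw the placements independently and uniformly. By symmetry, $\mathbb E\Pi_i^\sigma$ is a multiple of $\Pi$. Its trace is $\lceil T/b^i\rceil-1\le(T-1)/b^i$, so $\mathbb E\Pi_i^\sigma\preceq b^{-i}I$. Take $\mu=b^{r-i}\ge b$. The total failure probability is at most $rT2^{-6b}\le r2^{r^2-6b}<1$. ∎

The placements depend only on $T$, and the property can be checked without any data. The ordering of Theorem 8 presents the rounds of $\sigma_1,\dots,\sigma_{b^r}$ cyclically, for $\lfloor n/b\rfloor$ rounds. It ends with $n\bmod b$ arbitrary passes.

**Proof of Theorem 8.** *One round.* Let a round with placement $\sigma$ occupy $J$, and define
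$$z(m)=\sum_{t\in J:\ \tau(t)=m}x_t .$$
This sum has $b$ terms, and $Q_mz(m)=0$.

Fix $1\le i\le r$. The round is tiled by words of height $i$, each of length at most $(2b)^i\le b^{i+1}$. Replace each $x_t$ in the definition of $z$ by the iterate at the left endpoint of its tile. The resulting function $z'$ is constant on blocks of height $i$, because each tile visits all tasks of its block equally often. By Cauchy–Schwarz and (2),
$$\|(\Pi-\Pi_i^\sigma)z\|^2\le\|z-z'\|^2\le b\cdot b^{i+1}\cdot2br\,E(J).$$
Put $\Delta_i=(\Pi_i^\sigma-\Pi_{i+1}^\sigma)z$. Then $\Pi z=\sum_{i=0}^{r-1}\Delta_i$, and
$$\Pi_i^\sigma\Delta_i=\Delta_i,\qquad\|\Delta_i\|^2\le2rb^{i+4}E(J). \tag{4}$$

*One cycle.* Now let $J$ consist of at most $b^r$ consecutive rounds, indexed by $j$. Write $Z=\sum_jz_j$ and $D_i=\sum_j\Delta_{i,j}$. By Lemma 11,
$$\|D_i\|^2=\sum_j\langle\Delta_{i,j},\Pi_i^{\sigma_j}D_i\rangle\le\Big(\sum_j\|\Delta_{i,j}\|^2\Big)^{1/2}\big(6b^{r-i}\big)^{1/2}\|D_i\| .$$
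With (4) and (1), this gives
$$\|D_i\|^2\le12rb^{r+4}E(J)\le6rb^6\,T\,E(J).$$
Summing over $i$ yields $\|\Pi Z\|^2\le\Gamma^2T\,E(J)$, where $\Gamma^2=6r^3b^6$.

Let $\bar Z$ be the mean of $Z$ over the tasks. Then $\sum_{t\in J}x_t=T\bar Z$ and $\|Q_m\bar Z\|\le\|\bar Z-Z(m)\|$. Therefore
$$R\Big(\sum_{t\in J}x_t\Big)\le T\|\Pi Z\|^2\le\Gamma^2T^2E(J).$$

*All iterations.* A full cycle has length $b^{r+1}T\ge T^2$. So the rounds split into at most $1+k/T^2$ such intervals, whose dissipations sum to at most $1$. Fewer than $bT$ iterations remain. Since $\sqrt R$ is a seminorm,
$$k\sqrt{R(\bar w_k-w^\star)}\le\Gamma T\sqrt{1+k/T^2}+bT\le2\Gamma T\sqrt{1+k/T^2}.$$
Squaring completes the proof. ∎

### B.2 Proving the lower bound

**Proof of Theorem 9.** Write $\bar x=\sum_t\omega_tx_t$ and $\omega(U)=\sum_{t\in U}\omega_t$.

**The term $1/k$.** Take unit vectors $v,v'\in\mathbb R^2$ at an acute angle $\theta$ with $\sin^2\theta=1/(k+1)$. Divide the tasks as evenly as possible between the projections onto $v$ and $v'$, and set $x_0=v$.

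Every $x_t$ is a positive multiple of $v$ or $v'$ with squared norm at least $1/e$. Projecting onto the bisector gives $\|\bar x\|^2\ge(1+\cos\theta)/(2e)$. The two complementary projections sum to at least $(1-\cos\theta)I$, and each is used by at least $T/3$ tasks. Hence
$$R(\bar x)\ge\frac{\sin^2\theta}{6e}=\frac1{6e(k+1)} .$$
This proves the theorem when $n\ge T$ or when $T$ is bounded. It remains to obtain the term $T^2/k^2=1/n^2$ for large $T$ and $n<T$.

**Segments.** Fix an integer $1\le D\le T/8$, and put
$$\beta=4D/T,\qquad h=\frac{\log T}{\log(1/\beta)},\qquad\kappa=16\lceil\log T\rceil .$$
Cut $[k]$ from the left into maximal *segments* containing at most $D$ distinct tasks. All but the last contain exactly $D$.

Given a task $a$, call a segment *fed* if it is the first one or if $a$ occurs in the preceding segment. A uniformly random $a$ feeds each segment with probability at least $D/T$. Fix an $a$ whose fed segments have total weight at least $\beta/4$. There are at most $n+1\le T$ fed segments.

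Set $\tau(0)=a$. For a fed segment $J$, let $s(J)$ be a visit to $a$ in the preceding segment, or $0$ if $J$ is first. The *alphabet* of $J$ is the set of tasks presented during $[s(J),\max J]$. It contains $a$ and has at most $2D$ elements.

**A decision tree.** Each node $v$ carries a nonempty set $U_v$ of times. It also carries an *arrival time* $s_v(J)$ for each segment $J$ meeting $U_v$. The root $o$ carries all times in fed segments, with $s_o(J)=s(J)$.

Suppose $U_v$ meets $\mu_v$ segments. Call a task *rare at $v$* if it belongs to at most $\beta\mu_v$ of their alphabets. By counting, at least $T/2$ tasks are rare at $v$. For $t\in U_v\cap J$, let $Y_t$ be the set of rare tasks presented during $(s_v(J),t]$.

If the set $U_v^*=\{t\in U_v:Y_t=\emptyset\}$ has weight at least $\omega(U_v)/2$, make $v$ a leaf. Otherwise, choose a set $G_v$ of rare tasks such that
$$\omega\{t\in U_v:|Y_t\cap G_v|=1\}\ge\omega(U_v)/\kappa . \tag{5}$$
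To see that $G_v$ exists, draw $j$ uniformly from $\{1,\dots,\lceil\log T\rceil\}$ and keep each rare task independently with probability $p=2^{-j}$. For a nonempty $Y_t$, some $j$ gives $p|Y_t|\in(\frac14,\frac12]$. For that $j$, exactly one element of $Y_t$ is kept with probability at least $p|Y_t|(1-p|Y_t|)\ge\frac18$. So (5) holds in expectation.

For each $m\in G_v$, if the set $\{t\in U_v:Y_t\cap G_v=\{m\}\}$ is nonempty, create a child carrying it. Label the new edge $m$. The child's arrival time for $J$ is the first visit to $m$ after $s_v(J)$.

The tree has three properties.

1. A child of $v$ meets at most $\beta\mu_v$ segments, so the depth is at most $h$. By (5), $\sum_{\text{leaves}}\omega(U_v^*)\ge\beta\kappa^{-h}/8$.
2. Within a segment, the sets $Y_t$ increase with $t$. Hence each segment meets at most one child of any node, and there are at most $n+1$ leaves.
3. Task $a$ and the label of the edge entering $v$ belong to every alphabet at $v$, so neither is rare there. Hence edges with equal labels are disjoint, and no edge labeled $m$ touches a leaf where $m$ is rare.

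**The projections.** Use one coordinate for each node and one extra coordinate $*$. Let $\sin^2\theta=1/(2n+2)$ with $\theta$ acute, and set $x_0=\cos\theta\,e_*+\sin\theta\,e_o$.

- Task $a$ projects $\operatorname{span}(e_*,e_o)$ onto $x_0$ and fixes all other coordinates.
- A task $m\ne a$ averages the two coordinates of each edge labeled $m$. It sets to zero each leaf where $m$ is rare, and it fixes all other coordinates.

By property 3, these are orthogonal projections. Their entries are nonnegative, so all iterates have nonnegative coordinates.

Define values $f_t(*)=x_t(*)\tan\theta$ and $f_t(v)=x_t(v)$. Task $a$ replaces both $f(*)$ and $f(o)$ by $\cos^2\theta\,f(*)+\sin^2\theta\,f(o)$. No other task changes $f(*)$. So at each time $s(J)$, both values are at least
$$\phi=\sin\theta\cos^{2n}\theta,\qquad\text{where }\phi^2\ge\frac1{4en}.$$

**The error reaches the leaves.** Let $v$ be a leaf with path $o=v_0,\dots,v_j=v$, and let $t\in U_v^*\cap J$. Write $s_i=s_{v_i}(J)$ and $V_i=\{*,v_0,\dots,v_i\}$. Then $s_0<\dots<s_j\le t$.

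For $i<j$ we have $t\in U_{v_{i+1}}$. So the only task of $G_{v_i}$ presented during $(s_i,t]$ is the label of the edge $v_iv_{i+1}$, and it first appears at time $s_{i+1}$. This has three consequences.

- Strictly between $s_i$ and $s_{i+1}$, the values on $V_i$ are only averaged among themselves. Their minimum does not decrease.
- Just after time $s_{i+1}$, the minimum on $V_{i+1}$ is at least half the previous minimum on $V_i$.
- During $(s_j,t]$, no edge leaving $V_j$ is averaged. Since $t\in U_v^*$, the leaf is not set to zero either.

Thus $x_t(v)\ge2^{-h}\phi$. All other times contribute nonnegative amounts, so $\bar x(v)\ge2^{-h}\phi\,\omega(U_v^*)$.

**The loss.** Each leaf is set to zero by at least half of the tasks. By Cauchy–Schwarz and properties 1 and 2,
$$R(\bar x)\ge\frac12\sum_{\text{leaves}}\bar x(v)^2\ge\frac{4^{-h}\phi^2}{2(n+1)}\Big(\frac{\beta\kappa^{-h}}8\Big)^2\ge\frac{\beta^2(2\kappa)^{-2h}}{1024\,e\,n^2}.$$
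Finally, take $D=\lfloor T\,2^{-\sqrt{\log T\log\log T}}\rfloor$, which is admissible for large $T$. Then both $\log(1/\beta)$ and $h\log(2\kappa)$ are $O(\sqrt{\log T\log\log T})$, which completes the proof. ∎
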